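# A Short Convergence Proof for Proximal-Like Equilibrium Programming on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flåm (1995) proved that a predictor–corrector Bregman proximal method converges for equilibrium problems of saddle type on a compact convex set. His theorem assumes a Bregman function with Lipschitz gradient, a Lipschitz-type condition on the problem with matching step sizes, and errors in objective value whose square roots are summable. We give a short proof of the full theorem and of its companion on implicit steps. Each approximate minimizer is compared with one point on a segment, and this replaces all subdifferential calculus. The only non-elementary result used is Brouwer's theorem, which supplies an equilibrium.

*Key words:* equilibrium problems, extragradient method, Bregman distance, inexact minimization.

## 1. INTRODUCTION

Let $X$ be a nonempty compact convex subset of a Euclidean space, and let $F:X\times X\to\mathbb R$. An *equilibrium* is a point $x^*$ with

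$$x^*\in\operatorname{argmin}\{F(x^*,u):u\in X\}.\tag{1.1}$$

We work under the following hypothesis.

**(H)** *$F(x,u)$ is convex in $u$, and $F(x,x)-F(x,u)$ is lower semicontinuous in $x$.*

Flåm (1995) takes $F$ jointly lower semicontinuous, continuous in the first variable and convex in the second. These conditions imply (H). Existence under (H) is the minimax inequality of Fan (1972), and we include its standard proof. It uses Brouwer's theorem: every continuous map $X\to X$ has a fixed point.

**Proposition 1** (Existence). *Under* (H) *there is an equilibrium.*

**Proof.** Otherwise the closed sets $A(u)=\{x\in X:F(x,x)\le F(x,u)\}\ni u$ have no common point. By compactness, neither do finitely many of them, say $A(u_1),\dots,A(u_n)$. Normalize the numbers $\operatorname{dist}(x,A(u_i))$ to continuous weights $w_i(x)$ with sum 1. At a fixed point $x=\sum_i w_i(x)u_i$, convexity gives the contradiction $F(x,x)\le\sum_i w_i(x)F(x,u_i)<F(x,x)$. ∎

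**Definition** (Flåm 1995). *The problem has **saddle type** when*

$$F(x,x^*)\le F(x,x)\quad\text{for all }x\in X\text{ and all equilibria }x^*.\tag{1.2}$$

For such problems Flåm (1995) proves convergence of two inexact proximal methods. His main result, Theorem 2, concerns the method with two proximal steps per stage. The journal version is Flåm & Antipin (1997); our comparisons are with the 1995 text only.

The hard part of his proof is the treatment of errors. An approximate minimizer is described by $\varepsilon$-subgradients, the error is split in three by a sum rule, and the Brøndsted–Rockafellar theorem provides a nearby true gradient. Two more lemmas, on proximal fixed points and on numerical sequences, serve to finish the argument.

Here the treatment of errors is one line of convexity (Lemma A). It leads to a single inequality that both identifies a cluster point as an equilibrium and forces convergence to it (Lemma B). Section 2 gives examples, Section 3 recalls the algorithms and related work, and Section 4 proves both theorems.

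## 2. EXAMPLES

The following standard problems satisfy (H) and (1.2).

**Convex minimization** Take $F(x,u)=f(u)$ with $f:X\to\mathbb R$ convex and lower semicontinuous. The equilibria are the minimizers of $f$. One admissible choice is $f(u)=-\sqrt u$ on $[0,1]$. It has no finite convex extension to a neighbourhood of $X$, which Lemma 1 of Flåm (1995) would require.

**Convex-concave saddle problems** On $X=X_1\times X_2$ take $F(x,u)=\ell(u_1,x_2)-\ell(x_1,u_2)$, with $\ell$ continuous and convex-concave. The equilibria are the saddle points of $\ell$, and (1.2) follows from $F(x,u)=-F(u,x)$.

**Variational inequalities** Take $F(x,u)=\langle m(x),u-x\rangle+f(u)$, with $m$ continuous and monotone and $f$ as above. Monotonicity gives $F(x,x)-F(x,x^*)\ge F(x^*,x)-F(x^*,x^*)\ge0$ at each equilibrium $x^*$.

## 3. ALGORITHMS

**Definition** *Let $\psi$ be strictly convex and continuously differentiable on an open convex set containing $X$. Its **Bregman distance** is*

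$$D(u,x)=\psi(u)-\psi(x)-\langle\psi'(x),u-x\rangle .$$

Thus $D$ is continuous and nonnegative on $X\times X$, and $D(u,x)=0$ exactly when $u=x$. The other customary axioms for Bregman functions will not be needed.

Write $p\in\varepsilon\text{-argmin}\,g$ if $p\in X$ and $g(p)\le g(u)+\varepsilon$ for all $u\in X$. From any $x^0\in X$, both methods proceed by

$$x^{k+1}\in\varepsilon_k\text{-argmin}\,\{\alpha_kF(y^k,\cdot)+D(\cdot,x^k)\}.\tag{3.1}$$

The point $y^k$ is a prediction, denoted $x^{k+}$ by Flåm. The first method is implicit, with $y^k=x^{k+1}$. The second computes

$$y^k\in\varepsilon_k\text{-argmin}\,\{\alpha_kF(x^k,\cdot)+D(\cdot,x^k)\}.\tag{3.2}$$

In both, the step sizes $\alpha_k$ and the tolerances $\varepsilon_k\ge0$ satisfy

$$\inf_k\alpha_k>0,\qquad\sum_k\varepsilon_k^{1/2}<\infty.\tag{3.3}$$

The second method descends from Korpelevich (1976). We analyse it by adding two proximal inequalities, as do Flåm (1995), Nemirovski (2004) and, very concisely, Cohen, Sidford & Tian (2021). Lemma B is a form of the usual quasi-Fejér argument.

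The later analyses known to us do not cover Flåm's theorem. Quoc, Muu & Nguyen (2008) and Proposition 1 of Cohen et al. take exact steps. Stonyakin et al. (2021) and Yang & Toh (2022) measure errors by an approximate subgradient condition. Deriving such a condition from accuracy in value is precisely the hard step described above.

Lemma A bypasses that step by testing along a segment, a device borrowed from conditional gradient methods. See Bredies, Lorenz & Maass (2009) for composite objectives. For smooth objectives, Lacoste-Julien & Jaggi (2015, Theorem 2) use it to bound the first-order gap by a multiple of the square root of the error in value. Schlisselberg, Sherman, Koren & Mansour (2025) apply such a bound to inexact mirror descent with linear losses. Our contribution is to use the device on Flåm's nonsmooth subproblems, where it gives the required inequality without any optimality condition.

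## 4. CONVERGENCE

*In this section $X$ is nonempty, compact and convex, conditions* (H), (1.2) *and* (3.3) *hold, and $\psi'$ is $L$-Lipschitz on $X$.* All of this follows from the standing assumptions of Flåm (1995). For $v,p\in X$ we then have

$$D(v,p)\le D(v,p)+D(p,v)=\langle\psi'(v)-\psi'(p),v-p\rangle\le L\|v-p\|^2.\tag{4.1}$$

Put $C=1+L(\operatorname{diam}X)^2$ and $t_k=\varepsilon_k^{1/2}+2^{-k}$. The $t_k$ are positive and summable, and $\varepsilon_k\le t_k^2$. After discarding finitely many stages we may assume $t_k\le1$.

**Lemma A** *Let $g=f+D(\cdot,x)$, where $f:X\to\mathbb R$ is convex and $x\in X$. If $0<t\le1$ and $p\in t^2\text{-argmin}\,g$, then*

$$g(p)+D(u,p)\le g(u)+Ct\quad\text{for all }u\in X.$$

**Proof.** The function $h=g-D(\cdot,p)$ is convex, because $D(\cdot,x)-D(\cdot,p)$ is affine. With $v=(1-t)p+tu$, convexity and (4.1) give

$$h(p)=g(p)\le g(v)+t^2=h(v)+D(v,p)+t^2\le(1-t)h(p)+t\,h(u)+Ct^2.$$

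Hence $h(p)\le h(u)+Ct$, which is the claim. ∎

**Lemma B** *Let $x^k,y^k\in X$ and $r_k=D(y^k,x^k)+D(x^{k+1},y^k)$. Suppose there is $c>0$ such that, for all $k$ and all $u\in X$,*

$$\alpha_k[F(y^k,y^k)-F(y^k,u)]+c\,r_k\le D(u,x^k)-D(u,x^{k+1})+2Ct_k.\tag{4.2}$$

*Then $x^k$ converges to an equilibrium.*

**Proof.** If $u$ is an equilibrium, the bracket is nonnegative by (1.2), and summation gives

$$D(u,x^n)+c\sum_{m\le k<n}r_k\le D(u,x^m)+2C\sum_{k\ge m}t_k\qquad(m<n).\tag{4.3}$$

An equilibrium exists by Proposition 1, so $r_k\to0$.

Take a subsequence $K$ along which $x^k$, $y^k$ and $x^{k+1}$ all converge. Since $r_k\to0$, the three limits are the same point $\bar x$. For each $u\in X$, the right side of (4.2) therefore tends to 0 along $K$. As $\inf_k\alpha_k>0$, hypothesis (H) yields $F(\bar x,\bar x)-F(\bar x,u)\le0$. So $\bar x$ is an equilibrium.

Now put $u=\bar x$ in (4.3). Its right side tends to 0 as $m\to\infty$ in $K$, whence $D(\bar x,x^n)\to0$. Thus $\bar x$ is the only cluster point of $\{x^n\}$ in the compact set $X$. ∎

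**Theorem 1** (Implicit steps; Flåm 1995, Theorem 1). *Under the assumptions of this section, every sequence $\{x^k\}$ satisfying* (3.1) *with $y^k=x^{k+1}$ converges to an equilibrium.*

**Proof.** Here $r_k=D(x^{k+1},x^k)$, so Lemma A applied to (3.1) gives (4.2) with $c=1$. Apply Lemma B. ∎

The second method needs a bound on the coupling between the two arguments of $F$. We ask for a constant $\Lambda>0$ such that, for all $x,y,z\in X$,

$$F(x,z)-F(y,z)-F(x,y)+F(y,y)\le\Lambda\,[D(y,x)+D(z,y)].\tag{4.4}$$

Conditions of this form appear in Mastroeni (2003), Cohen et al. (2021) and Stonyakin et al. (2021). Flåm assumes that, for all $a,a',b,b'\in X$,

$$|F(a',b')-F(a,b')-F(a',b)+F(a,b)|\le2\Lambda\{D(a,a')\,D(b',b)\}^{1/2}.$$

This implies (4.4) with the same $\Lambda$: take $a=b=y$, $a'=x$, $b'=z$, and use the inequality of arithmetic and geometric means.

**Theorem 2** (Computed predictions; Flåm 1995, Theorem 2). *In addition to the assumptions of this section, let* (4.4) *hold and let $\theta:=\sup_k\alpha_k\Lambda<1$. Then every sequence $\{x^k\}$ satisfying* (3.1)–(3.2) *converges to an equilibrium.*

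**Proof.** Fix $k$ and $u\in X$, and write $x,y,z,\alpha$ for $x^k,y^k,x^{k+1},\alpha_k$. Lemma A for (3.2), Lemma A for (3.1), and (4.4) give, in that order,

$$\begin{aligned}
\alpha F(x,y)+D(y,x)+D(z,y)&\le\alpha F(x,z)+D(z,x)+Ct_k,\\
\alpha F(y,z)+D(z,x)+D(u,z)&\le\alpha F(y,u)+D(u,x)+Ct_k,\\
\alpha[F(x,z)-F(y,z)-F(x,y)+F(y,y)]&\le\theta\,[D(y,x)+D(z,y)].
\end{aligned}$$

Their sum is (4.2) with $c=1-\theta$. Apply Lemma B. ∎

The conditions $\inf_k\alpha_k>0$ and $\theta<1$ say exactly that $\{\alpha_k\Lambda\}$ lies in a closed subinterval of $]0,1[$, which is Flåm's range. Separate tolerances in (3.1) and (3.2), each satisfying (3.3), are covered by taking their maximum.

The proof asks slightly less than the original. It uses no point outside $X$, it needs only the continuity in (H) and the one-sided bound (4.4), and Theorem 1 needs no upper bound on $\alpha_k$.

Neither the error condition nor the strict bound on $\theta$ can be relaxed in general. Let $\psi(x)=x^2/2$. For $F=0$ on $[0,1]$, rule (3.1) permits any move in $X$ of length at most $(2\varepsilon_k)^{1/2}$. So whenever $\sum_k\varepsilon_k^{1/2}=\infty$, the iterates can travel between 0 and 1 forever. For $F(x,u)=xu$ on $[-1,1]$ with $\alpha_k=\Lambda=1$, exact steps give $y^k=0$ and $x^{k+1}=x^k$, although 0 is the only equilibrium.

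## REFERENCES

K. Bredies, D.A. Lorenz and P. Maass, "A generalized conditional gradient method and its connection to an iterative shrinkage method," *Computational Optimization and Applications* 42, 173–193 (2009).

M.B. Cohen, A. Sidford and K. Tian, "Relative Lipschitzness in extragradient methods and a direct recipe for acceleration," *Innovations in Theoretical Computer Science*, arXiv:2011.06572 (2021).

K. Fan, "A minimax inequality and applications," in *Inequalities III*, Academic Press, 103–113 (1972).

S.D. Flåm, "Equilibrium programming using proximal-like algorithms," IIASA Working Paper WP-95-55 (1995).

S.D. Flåm and A.S. Antipin, "Equilibrium programming using proximal-like algorithms," *Mathematical Programming* 78, 29–41 (1997).

G.M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody* 12, 747–756 (1976).

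S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank-Wolfe optimization variants," *Advances in Neural Information Processing Systems* 28, arXiv:1511.05932 (2015).

G. Mastroeni, "On auxiliary principle for equilibrium problems," in *Equilibrium Problems and Variational Models*, Kluwer, 289–298 (2003).

A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization* 15, 229–251 (2004).

T.D. Quoc, L.D. Muu and V.H. Nguyen, "Extragradient algorithms extended to equilibrium problems," *Optimization* 57, 749–776 (2008).

O. Schlisselberg, U. Sherman, T. Koren and Y. Mansour, "The hidden cost of approximation in online mirror descent," arXiv:2511.22283 (2025).

F. Stonyakin, A. Tyurin, A. Gasnikov, P. Dvurechensky, A. Agafonov, D. Dvinskikh, M. Alkousa, D. Pasechnyuk, S. Artamonov and V. Piskunova, "Inexact relative smoothness and strong convexity for optimization and variational inequalities by inexact model," arXiv:2001.09013 (version of 2021).

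L. Yang and K.-C. Toh, "Bregman proximal point algorithm revisited: a new inexact version and its inertial variant," arXiv:2105.10370 (version of 2022).
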